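# Which Dropout Profiles Does Replay Certify? Exact Regions and Exponents for Mean-Pooled Collaborative Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative classifier is validated under a few receiver availability profiles and then deployed under others. We determine which of those deployments the validation certifies, for mean pooling with arbitrary encoders and an affine head. First, the certified region is exactly the convex hull of the tested profiles together with its upward rescalings. This holds uniformly in the number of receivers and the data distribution, even when the deployment masks almost never occur in testing. Second, for linearly independent tested profiles, tested error $\varepsilon$ yields worst-case deployment error $\varepsilon^{\theta}$ up to logarithmic factors, and we give a scalar formula for $\theta$. When two receiver groups are tested at availabilities $(1-\delta,\delta)$ and $(\delta,1-\delta)$, the exponent for uniform 50% dropout equals $\ln2/\ln(1/\delta)$ precisely when $\delta\ge1/4$. Finally, we characterize the rules for replaying absent receivers that certify a reversal of the stragglers.

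## 1 Introduction

Collaborative WiFi sensing fuses the features of whichever receivers meet a deadline. CREWS, by Chen et al. [1], averages the available embeddings and also trains on cached features of absent receivers. Its ablation study uses two regimes. In *Straggler Reversal*, two groups exchange availabilities 0.9 and 0.1. In *Balanced Loss*, every receiver has availability 0.5.

These ingredients are geometrically related. If the fresh receivers have availability profile $p$, the absent ones have profile $\mathbf 1-p$, which is the reversed regime. Balanced Loss is the midpoint of the two. This suggests a question: **if a mean-pooled classifier is accurate on its fresh and replayed subsets, where else must it be accurate?**

A change of measure does not answer it, because averaging profiles differs from mixing distributions. With many receivers, almost every tested subset is dominated by one group, while almost every midpoint subset is balanced.

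In this paper, we answer the question by representing an error event as a fractional availability vector and splitting that vector among the tested profiles. Our contributions are the following.

- We identify the certified region. Euclidean distance to it determines whether a guarantee independent of the network size exists (Theorem 1).
- We find the exact transfer exponent, with upper and lower bounds that match up to logarithms (Theorem 2).
- We show that the exponent linking Straggler Reversal to Balanced Loss changes form at $\delta=1/4$ (Theorem 3).
- We show that certifying reversal requires a replay probability that is affine in the odds of availability (Corollary 2).

## 2 Related Work

### 2.1 Transfer across Missingness Patterns

The closest precedent is the altitude training analysis of Wager et al. [2]. In a Poisson topic model, they use a Gaussian approximation to bound the clean error of a linear classifier by a power of its dropout error. In our terms, this moves upward along one ray of profiles. Other work learns predictors under a shift in missingness [3, 4].

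Multi-source bounds depend on the Rényi divergence from the target to a mixture of sources [5], which here can grow linearly with the number of receivers. Hanneke and Kpotufe [6] take a transfer exponent as a hypothesis. Kalavasis et al. [7] prove transfer on the Boolean cube for low-influence polynomials when the source is a conditioning of the target. Our results allow several sources, arbitrary influences and asymptotically singular targets, and they determine both the region and the exponent.

### 2.2 Tails of Weighted Bernoulli Sums

The sign of a random subset sum is the subject of the Manickam–Miklós–Singhi problem [8], where the hypothesis concerns the full sum. Our hypothesis concerns several product measures.

We use two tools that compare tail probabilities with relative entropy. The first is Csiszár's conditioning argument [9]. The second is a reverse Chernoff bound, in the line of [10, 11, 12]. Its proof uses the variance of a truncated function, an idea of Benjamini, Kalai and Schramm developed in [13] (see also [14]). We prove both tools in the form needed. Our contribution is the comparison between profiles built on them.

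## 3 Motivation and Problem Formulation

This section reduces classification errors to halfspaces and defines certification.

### 3.1 Primer on Mean Pooling

A sample consists of views $X^{(1)},\dots,X^{(K)}$ and a label $Y$ from at most $J+1$ classes. Its distribution is arbitrary. We consider the aggregator of [1] with an affine prediction head. Absorbing that head into the encoders, the logits on an available set $S$ are
$$\frac1{|S|}\sum_{k\in S}h_k(X^{(k)}),$$
with arbitrary measurable $h_k$. This also covers averaging of per-receiver predictions. Ties and the empty set count as errors.

Let $\xi\in\{0,1\}^K$ indicate $S$. Fix a sample, and for each $j\ne Y$ put $a^j_k=h_k(X^{(k)})_Y-h_k(X^{(k)})_j$. The error event is
$$\bigcup_{j\ne Y}\{\langle a^j,\xi\rangle\le0\}.\tag{1}$$
Conversely, every $a\in\mathbb R^K$ is the margin vector of a binary classifier on all samples. Take $Y$ uniform on $\{\pm1\}$, $X^{(k)}=Y$, and logit differences $a_kX^{(k)}$.

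### 3.2 Availability and Replay

Under a *profile* $p\in[0,1]^K$, the $\xi_k$ are independent Bernoulli$(p_k)$ variables, independent of the sample. Write $P_p$ for their law and $\mathcal E(p)$ for the error probability. If absent receiver $k$ is replayed independently with probability $\rho_k$, the replay set has profile
$$q_k=(1-p_k)\rho_k.$$

All errors refer to one fixed classifier and one data distribution, so we model replay masks and do not model staleness. With frozen encoders and views independent given the label, $\mathcal E(q)$ equals the error of label-matched replay. Otherwise it can be measured by masking synchronized validation data.

### 3.3 Problem Definition

**Assumption 1.** The tested profiles $p^1,\dots,p^m$ have all entries in $[\delta,1-\delta]$, where $0<\delta\le1/2$.

We seek bounds on $\mathcal E(r)$ at a deployment profile $r$ that do not depend on $K$.

To state sharp rates, we also use a *group model*. There are $G$ groups, receivers in a group share their availability, and profiles are vectors in $\mathbb R^G$. Define
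$$W(\varepsilon)=\sup\{\mathcal E(r):\max_i\mathcal E(p^i)\le\varepsilon\},$$
where the supremum is over group sizes, data distributions and classifiers. The tests *certify* $r$ if $W(\varepsilon)\to0$ as $\varepsilon\to0$.

## 4 Certification Analysis

This section states the two tools and the general theorems.

### 4.1 Fractional Witnesses of Error

Let $d(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$. For vectors, let $D(u\|p)=\sum_kd(u_k\|p_k)$. Put
$$\psi(\varepsilon)=\frac9\delta\,\varepsilon\ln\frac e\varepsilon\qquad(0<\varepsilon\le1),$$
with $\psi(0)=0$ and $\psi(\varepsilon)=9/\delta$ for $\varepsilon>1$. This function is concave and nondecreasing. In both lemmas, $z(x)=a_0+\langle a,x\rangle$ is an affine function.

**Lemma 1 (An Error Event Has a Witness).** *If $P_r(z(\xi)\le0)=e^{-L}>0$, then some $x\in[0,1]^K$ satisfies $z(x)\le0$ and $D(x\|r)\le L$.*

**Lemma 2 (A Witness Forces Errors).** *If $p\in[\delta,1-\delta]^K$, $u\in[0,1]^K$ and $z(u)\le0$, then*
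$$e^{-D(u\|p)}\le\psi\big(P_p(z(\xi)\le0)\big).$$

Appendix A proves both.

### 4.2 The Certified Region

Define the closed convex set
$$\mathcal C=\Big\{\sum_it_ip^i:\ t_i\ge0,\ \sum_it_i\ge1\Big\},$$
and let $\Delta$ be the Euclidean distance from $r$ to $\mathcal C$ in $\mathbb R^K$.

**Theorem 1 (Certified Region).** *Suppose Assumption 1 holds.*

*(a) For every $r\in[0,1]^K$, every data distribution and every classifier,*
$$\mathcal E(r)\le J\,e^{2\Delta^2}\,\psi\Big(\sum_i\mathcal E(p^i)\Big)^{\delta^3}.$$

*(b) If $r\in[\delta,1]^K$ and $\Delta\ge4$, there are a binary task and a classifier with*
$$\max_i\mathcal E(p^i)\le e^{-2\delta^2\Delta^2/9}\qquad\text{and}\qquad\mathcal E(r)\ge\delta/2.$$

*In the group model, the tests therefore certify $r\in(0,1]^G$ if and only if $r\in\mathcal C$.*

The proof is in Appendix B. Part (a) is proved sample by sample. It therefore remains valid if the deployment profile depends on the views and the label, provided it stays within distance $\Delta$ of $\mathcal C$. This allows, for example, the sensed activity itself to block links.

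Part (b) also shows that a subexponential list of tests cannot cover every choice of stragglers.

**Corollary 1 (No Small Universal Test Suite).** *Let $\delta\le1/4$ and $\ln(m+2)\le\delta^2K/512$. For any tests satisfying Assumption 1, some classifier has error at most $e^{-\delta^2K/1152}$ on every test and at least $\delta/2$ at some $r\in\{1/4,3/4\}^K$.*

### 4.3 The Exact Exponent

In the group model, fix a representation $r=\sum_it_ip^i$ with $t_i\ge0$ and $\sum_it_i\ge1$. For a group $g$ and $x\in[0,1]$, define
$$\Gamma_g(x)=\min\Big\{\max_id(u_i\|p^i_g):\ u\in[0,1]^m,\ \sum_it_iu_i=x\Big\},$$
and set
$$\theta=\min\Big\{1,\ \min_g\inf_{x\ne r_g}\frac{d(x\|r_g)}{\Gamma_g(x)}\Big\}.\tag{2}$$

**Theorem 2 (Transfer Exponent).** *Suppose Assumption 1 holds and $r\in[\delta,1-\delta]^G$. Then $\theta>0$ and*
$$W(\varepsilon)\le J\,\psi(m\varepsilon)^\theta.$$
*If the tested profiles are linearly independent, then for $0<\varepsilon\le1/e$,*
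$$W(\varepsilon)\ge\frac{c\,\varepsilon^\theta}{\ln(e/\varepsilon)},$$
*where $c>0$ depends only on $\delta$. Hence $W(\varepsilon)=\varepsilon^{\theta+o(1)}$.*

The proof is in Appendix C.

The numerator in (2) is the large-deviation cost of seeing a fraction $x$ of group $g$ at deployment. The denominator is the cost of the cheapest split of that fluctuation among the tests. When $\theta<1$, nearly worst classifiers combine an equal-weight vote in one group with many low-weight receivers. The latter reveal which profile is in force and shift the threshold of the vote accordingly.

## 5 Evaluation on the CREWS Regimes

We now apply the theorems to the regimes of [1]. The evaluation is analytic, and its proofs are in Appendix D.

### 5.1 From Straggler Reversal to Balanced Loss

For $0<\delta<1/2$, let $\theta(\delta)$ be the exponent for the tests $(1-\delta,\delta)$ and $(\delta,1-\delta)$ and the target $(1/2,1/2)$.

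**Theorem 3 (Reversal Exponent).**

*(a) If $\delta\ge1/4$, then $\theta(\delta)=\ln2/\ln(1/\delta)$.*

*(b) If $\delta<1/4$, then $\theta(\delta)<\ln2/\ln(1/\delta)$ and $\delta/2\le\theta(\delta)\le4\delta(1-\delta)$. Moreover, $\theta(0.1)<0.256$.*

*(c) For every $K$, every $p\in[1/4,3/4]^K$ and every classifier,*
$$\mathcal E(\tfrac12\mathbf 1)^2\le J\big(\mathcal E(p)+\mathcal E(\mathbf 1-p)\big).$$

For $\delta\ge1/4$, the worst event is the outage of an entire set of decisive receivers. Below $1/4$, a partial outage is worse. At the value $\delta=0.1$ used in [1], a Gaussian approximation suggests the exponent $0.36$ and a total outage suggests $0.301$. Both are too optimistic.

Part (c) attains the optimal exponent at $\delta=1/4$ without any logarithmic loss.

### 5.2 Which Replay Rules Certify Reversal

**Corollary 2 (Replay Criterion).** *Let $p\in(0,1)^G$ be nonconstant, let $\rho\in(0,1]^G$, and put $q_g=(1-p_g)\rho_g$. The tests $p,q$ certify $\mathbf 1-p$ if and only if*
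$$\rho_g=c_0-c_1\frac{p_g}{1-p_g}\quad\text{for all }g,\qquad\text{with }c_1\ge0,\ c_0\le1+c_1.\tag{3}$$
*In that case they also certify Balanced Loss.*

**Uniform replay and extra dropout.** A constant replay probability always satisfies (3). In contrast, uniformly thinning the *fresh* set only produces multiples of $p$, so it never certifies reversal.

**Two availability levels.** Suppose the rarer group has availability at most $1/2$. Every rule that replays it with at least the probability of the other group satisfies (3). Indeed, the line through the two points has $c_1\ge0$, and evaluating it at the rarer group gives $c_0\le1+c_1$. The experiment in [1] has two such levels.

**Three availability levels.** Chen et al. remark that the form of their sampling rule matters little provided it is monotone. For certification, the form does matter. With the freshness term switched off, their probabilities converge to
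$$\rho_g=\frac1{1+(p_g/p_*)^s},$$
where $p_*$ is the geometric mean availability and $s>0$ is the product of their rarity and sharpness parameters.

Take three equal groups with $p=(0.1,0.5,0.9)$, so that $p_*\approx0.356$. Condition (3) requires $\rho_2-\rho_3=9(\rho_1-\rho_2)$. However, $p_1p_3<p_*^2$ and $p_2>p_*$ give $\rho_1+\rho_3>1>2\rho_2$. Thus $0<\rho_2-\rho_3<\rho_1-\rho_2$, and no value of $s$ certifies reversal.

### 5.3 Ablation of the Architecture

**Proposition 1 (Normalization and Head).**

*(a) For sum pooling with an affine head, Theorem 1 holds with the convex hull of the tests in place of $\mathcal C$.*

*(b) For mean pooling with one hidden ReLU layer in the head, the errors at $(1-\delta,\delta)$ and $(\delta,1-\delta)$, with $\delta<1/2$, can tend to $0$ while the error at $(1/2,1/2)$ tends to $1$.*

So the factor $1/|S|$ contributes exactly the upward rescalings. Under mean pooling, 50% uniform loss certifies 30% loss, but the converse fails. Under sum pooling, neither certifies the other.

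Nonlinear heads still admit a weaker certificate. For each sample, choose an open polyhedron of pooled embeddings, with at most $J$ facets, on which the head is correct. Leaving it is an event of the form (1). All our upper bounds therefore hold with the probability of leaving in place of $\mathcal E$.

## 6 Conclusion

For mean pooling with an affine head, accuracy at a few availability profiles certifies exactly their convex hull and its upward rescalings. The rate is given by (2), and the region yields a design rule for replay.

These are worst-case statements. We do not claim that training produces the extremal classifiers, and the constants in Theorems 1 and 2 are too large to be informative on an eight-receiver testbed. The exact exponent for linearly dependent tests and the effect of stale encoders remain open.

## Appendix A. Proofs of the Witness Lemmas

The appendices use the following standard facts [15].

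- The Pinsker and $\chi^2$ bounds: $2(u-p)^2\le d(u\|p)\le(u-p)^2/(p(1-p))$.
- Hoeffding's inequality: a one-sided deviation of $\langle w,\xi\rangle$ from its mean by $\tau$ has probability at most $e^{-2\tau^2/\|w\|^2}$.
- The Chernoff bound: the mean of $n$ Bernoulli$(p)$ variables lies beyond $u$, on the side away from $p$, with probability at most $e^{-nd(u\|p)}$.
- The Efron–Stein inequality: $\operatorname{Var}_pf\le\sum_kp_k(1-p_k)\,\mathbb E_p(f|_{\xi_k=1}-f|_{\xi_k=0})^2$.

**Proof of Lemma 1.** Let $Q$ be $P_r$ conditioned on $z(\xi)\le0$, and let $x=\mathbb E_Q\xi$. Then $z(x)\le0$ and
$$L=\mathrm{KL}(Q\|P_r)=\mathrm{KL}(Q\|P_x)+D(x\|r)\ge D(x\|r).\qquad\square$$

**Proof of Lemma 2.** Put $Z=z(\xi)$ and $\varepsilon=P_p(Z\le0)$. Some vertex of the cube has $z\le0$, so $\varepsilon>0$. We may assume $\varepsilon<1/2$, since otherwise $\psi(\varepsilon)\ge1$. By flipping coordinates, we may also assume that all $a_k\ge0$.

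For $\lambda\ge0$, Jensen's inequality gives
$$M:=\mathbb E_pe^{-\lambda Z}\ge e^{-\lambda z(u)-D(u\|p)}\ge e^{-D(u\|p)}.$$
It suffices to find $\lambda$ with $M\le\psi(\varepsilon)$.

The tilted law $Q=e^{-\lambda Z}P_p/M$ is a product measure whose parameters $\tilde p_k$ satisfy
$$e^{\lambda a_k}=\frac{p_k(1-\tilde p_k)}{\tilde p_k(1-p_k)}.$$
The probability $Q(Z\le0)$ is continuous in $\lambda$, starts at $\varepsilon$, and tends to $1$. Choose $\lambda$ so that it equals $1/2$. Then
$$A:=\mathbb E_Q[e^{\lambda Z}\mathbf 1_{Z\le0}]=\varepsilon/M\le1/2.$$

Let $f=\min\{1,e^{\lambda Z/2}\}$. It equals $1$ on $\{Z>0\}$, and its conditional mean on $\{Z\le0\}$ is at most $\sqrt{2A}$. Hence
$$\operatorname{Var}_Qf\ge\tfrac14(1-\sqrt{2A})^2.\tag{4}$$

Let $Z_k$ denote $Z$ with $\xi_k$ set to $0$. Then
$$0\le f|_{\xi_k=1}-f|_{\xi_k=0}\le(e^{\lambda a_k/2}-1)\,e^{\lambda Z_k/2}\mathbf 1_{Z_k\le0},$$
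and $(1-\tilde p_k)\,\mathbb E_Q[e^{\lambda Z_k}\mathbf 1_{Z_k\le0}]\le A$. Put $\beta_k=\sqrt{p_k\tilde p_k}+\sqrt{(1-p_k)(1-\tilde p_k)}$. Efron–Stein gives
$$\operatorname{Var}_Qf\le A\sum_k\tilde p_k(e^{\lambda a_k/2}-1)^2=A\sum_k\frac{1-\beta_k^2}{1-p_k}.\tag{5}$$

Since $Q(Z>0)=1/2$, we have $\prod_k\beta_k=\mathbb E_Q\sqrt{Me^{\lambda Z}}\ge\sqrt M/2$. Therefore
$$\sum_k(1-\beta_k^2)\le-\sum_k\ln\beta_k^2\le\ln(4/M)\le\ln(2/\varepsilon).$$

With $B=\delta^{-1}\ln(e/\varepsilon)\ge2$, inequalities (4) and (5) give $1\le\sqrt{2A}+2\sqrt{AB}\le3\sqrt{AB}$. Thus $M=\varepsilon/A\le9B\varepsilon=\psi(\varepsilon)$. $\square$

## Appendix B. Analysis of the Certified Region

Write $H_p(a)=P_p(\langle a,\xi\rangle\le0)$.

### B.1 Reduction to One Halfspace

Suppose that $0<\alpha\le1$ and that every $a$ satisfies
$$H_r(a)\le C\,\psi\big(\max_iH_{p^i}(a)\big)^\alpha.\tag{6}$$
Let $\varepsilon_i$ be the error probability at $p^i$ conditional on the sample. By (1), $H_{p^i}(a^j)\le\varepsilon_i$ for every $j\ne Y$. By a union bound, the conditional error at $r$ is at most $JC\psi(\sum_i\varepsilon_i)^\alpha$. Since $\psi^\alpha$ is concave,
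$$\mathcal E(r)\le JC\,\psi\Big(\sum_i\mathcal E(p^i)\Big)^\alpha.\tag{7}$$

### B.2 Proof of Theorem 1(a)

Write the point of $\mathcal C$ nearest to $r$ as $T\bar p$, where $T\ge1$ and $\bar p=\sum_iw_ip^i$ is a convex combination.

Suppose $H_r(a)=e^{-L}>0$. Take $x$ from Lemma 1 and put $y=x/T\in[0,1]^K$. Then $\langle a,y\rangle\le0$, and Pinsker's bound gives
$$\|y-\bar p\|^2\le2\|x-r\|^2+2\Delta^2\le L+2\Delta^2.$$

Split $y$ coordinatewise by
$$u^i_k=\begin{cases}p^i_k\,y_k/\bar p_k,&y_k\le\bar p_k,\\[2pt]1-(1-p^i_k)(1-y_k)/(1-\bar p_k),&y_k>\bar p_k.\end{cases}$$
Then $u^i\in[0,1]^K$ and $\sum_iw_iu^i=y$. In either case, the $\chi^2$ bound gives
$$d(u^i_k\|p^i_k)\le\delta^{-3}(y_k-\bar p_k)^2.\tag{8}$$

Some $i$ has $\langle a,u^i\rangle\le0$. For this $i$, Lemma 2 gives
$$e^{-(L+2\Delta^2)/\delta^3}\le\psi(H_{p^i}(a)).$$
This is (6) with $C=e^{2\Delta^2}$ and $\alpha=\delta^3$. $\square$

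### B.3 Proof of Theorem 1(b)

Let $c$ be the point of $\mathcal C$ nearest to $r$. Put $v=(c-r)/\Delta$ and $s=\langle v,c\rangle$. Then $\langle v,\cdot\rangle\ge s$ on $\mathcal C$, and $\langle v,r\rangle=s-\Delta$. Since $2c\in\mathcal C$, we have $s\ge0$.

With $e_1$ the first basis vector, define
$$w=v+\frac\Delta{2K}\mathbf 1,\qquad a=w-se_1.$$
As $\Delta\le\|r-p^1\|\le\sqrt K$, we have $\|w\|\le3/2$.

Under $p^i$, we have $\langle a,\xi\rangle\ge\langle w,\xi\rangle-s$, and the right side has mean at least $\delta\Delta/2$. Hoeffding's inequality gives $H_{p^i}(a)\le e^{-2\delta^2\Delta^2/9}$.

Under $r$, condition on $\xi_1=1$. Then $\langle a,\xi\rangle\le\langle v,\xi\rangle+\Delta/2-s$, and the right side has conditional mean at most $1-\Delta/2\le-1$. Hence $H_r(a)\ge\delta(1-e^{-2})\ge\delta/2$. Section 3.1 realizes $a$ as a classifier.

In the group model, $r\in\mathcal C$ gives $\Delta=0$ for all group sizes, so (a) certifies $r$. If $r\notin\mathcal C$, groups of size $N$ give $\Delta$ proportional to $\sqrt N$. After decreasing $\delta$ if necessary, (b) rules out certification. $\square$

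### B.4 Proof of Corollary 1

Put $\tau=\sqrt{2K\ln(m+2)}\le\delta K/16$, and draw $\sigma$ uniformly from $\{\pm1\}^K$. For each $b\in\{p^1,\dots,p^m,-\mathbf 1\}$, Hoeffding's inequality gives $\Pr(\langle\sigma,b\rangle<-\tau)\le1/(m+2)$. Fix a $\sigma$ that avoids all $m+1$ events.

Let $r=\frac12\mathbf 1-\frac14\sigma$ and $w=\sigma+\frac\tau{\delta K}\mathbf 1$. Then $\langle w,\cdot\rangle\ge0$ on $\mathcal C$ and $\|w\|\le2\sqrt K$, while
$$\langle w,r\rangle\le\tau/2-K/4+\tau/\delta\le-K/8.$$
Thus $\Delta\ge\sqrt K/16$. The hypotheses force $K\ge8192$, so $\Delta\ge4$ and Theorem 1(b) applies. $\square$

## Appendix C. Proof of Theorem 2

### C.1 Upper Bound

Apply the splitting of Section B.2 to one coordinate, with $T=\sum_it_i$ and $w_i=t_i/T$. By (8), $\Gamma_g(x)\le\delta^{-3}(x-r_g)^2$. Pinsker's bound then gives $\theta\ge2\delta^3>0$.

Suppose $H_r(a)=e^{-L}>0$, and take $x$ from Lemma 1. For each receiver $k$, in group $g$, choose $(u^i_k)_i$ attaining $\Gamma_g(x_k)$. Then $\sum_it_iu^i=x$. By (2), every $i$ satisfies
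$$D(u^i\|p^i)\le D(x\|r)/\theta\le L/\theta.$$
Some $i$ has $\langle a,u^i\rangle\le0$, so Lemma 2 gives $e^{-L/\theta}\le\psi(H_{p^i}(a))$. Now apply (7) with $C=1$ and $\alpha=\theta$.

### C.2 Lower Bound

If $\theta=1$, use a classifier that always errs on a set of samples of probability $\varepsilon/2$ and otherwise errs only when $S=\emptyset$. With large groups, this gives $W(\varepsilon)\ge\varepsilon/2$.

**Choice of fluctuation.** Suppose $\theta<1$, and put $L=\ln(2/\varepsilon)\ge1$. By (2), we can choose $g$, $x$ and $0<\ell<\Gamma_g(x)$ with
$$d(x\|r_g)\le(\theta+1/L)\,\ell.$$
Note that $\ell\le\ln(1/\delta)$.

Let $I_i=\{u\in[0,1]:d(u\|p^i_g)\le\ell\}$. Since $\ell<\Gamma_g(x)$, the point $x$ lies outside the compact interval $\sum_it_iI_i$. Hence there are a sign $\sigma$ and a number $\gamma>0$ such that
$$\sigma x<\sum_it_i(v_i-\gamma),\qquad\text{where }v_i=\min_{u\in I_i}\sigma u.$$

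**The classifier.** By linear independence, some $b\in\mathbb R^G$ satisfies $\langle b,p^i\rangle=v_i-\gamma$ for all $i$. It follows that $\langle b,r\rangle>\sigma x$.

Give weight $\sigma/n$ to $n=\lceil L/\ell\rceil$ receivers in group $g$, and let $\bar\xi$ be the fraction of them that are available. In every group $g'$, add $N$ receivers of weight $-b_{g'}/N$. Under any profile $p$, the added receivers contribute a sum that converges in probability to $-\langle b,p\rangle$ as $N\to\infty$.

**Tested error.** For each $i$,
$$\limsup_{N\to\infty}\mathcal E(p^i)\le P_{p^i}(\sigma\bar\xi<v_i)\le e^{-n\ell}\le\varepsilon/2.$$
For the middle inequality, consider the endpoint $\sigma v_i$ of $I_i$. If it is $0$ or $1$, the event is empty. Otherwise its divergence from $p^i_g$ equals $\ell$, and the Chernoff bound applies.

**Deployment error.** Similarly,
$$\liminf_{N\to\infty}\mathcal E(r)\ge\pi:=P_r(\sigma\bar\xi\le\sigma x),$$
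so $W(\varepsilon)\ge\pi$. Moreover,
$$n\,d(x\|r_g)\le(\theta+1/L)(L+\ell)\le\theta L+1+2\ln(1/\delta).$$

Apply Lemma 2 to the $n$ voting receivers, with witness $(x,\dots,x)$. It gives $\pi\ln(e/\pi)\ge c'\varepsilon^\theta$, where $c'$ depends only on $\delta$. Since $\pi\ln(e/\pi)\le2\sqrt\pi$, we get $\pi\ge(c'\varepsilon/2)^2$, and hence $\ln(e/\pi)=O_\delta(\ln(e/\varepsilon))$. Substituting back yields $\pi\ge c\,\varepsilon^\theta/\ln(e/\varepsilon)$. $\square$

## Appendix D. Proofs for the CREWS Regimes

### D.1 Proof of Theorem 3

Both groups have the same function
$$\Gamma(x)=\min_{\substack{u,v\in[0,1]\\u+v=2x}}\max\{d(u\|1-\delta),\,d(v\|\delta)\}.$$
It is symmetric about $1/2$, so we consider $x<1/2$. Put $\kappa=\log_2(1/\delta)>1$. Since $\Gamma(0)=\kappa\ln2$, we have $\theta\le1/\kappa$.

**Part (a).** We first show that, for $y\in[0,1]$ and $z\in(0,1)$,
$$d(y^\kappa\|z^\kappa)\le\kappa\,d(y\|z).\tag{9}$$
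Both sides vanish as $z\to y$. Their derivatives in $z$ are
$$\frac{\kappa(z^\kappa-y^\kappa)}{z(1-z^\kappa)}\qquad\text{and}\qquad\frac{\kappa(z-y)}{z(1-z)}.$$
The ratio of the first to the second is the slope of the chord of $t\mapsto t^\kappa$ between $z$ and $y$, divided by its slope between $z$ and $1$. By convexity, this ratio lies in $[0,1]$. Integrating from $y$ to $z$ proves (9).

Now let $\kappa\le2$, and take $u=1-(1-x)^\kappa$ and $v=x^\kappa$. By (9) with $z=1/2$, both $d(u\|1-\delta)$ and $d(v\|\delta)$ are at most $\kappa\,d(x\|1/2)$.

The function $F(s)=(1-x)^s-x^s$ is log-concave for $s>0$, because
$$\ln F(s)=s\ln(1-x)+\ln\Big(1-\big(\tfrac x{1-x}\big)^s\Big).$$
As $F(1)=F(2)=1-2x$, we obtain $F(\kappa)\ge1-2x$, that is, $u+v\le2x$.

Move $(u,v)$ along the segment toward $(1-\delta,\delta)$ until its coordinates sum to $2x$. Neither divergence increases. Hence $\Gamma(x)\le\kappa\,d(x\|1/2)$, and $\theta=1/\kappa$.

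**Part (b).** Every feasible pair has $u\le2x$. For $2x\le1-\delta$, this gives
$$\Gamma(x)\ge d(2x\|1-\delta).\tag{10}$$
As $x\to0$,
$$d(2x\|1-\delta)-\kappa\,d(x\|1/2)=(\kappa-2)\,x\ln(1/x)+O(x).$$
When $\kappa>2$, this is positive for small $x$, so $\theta<1/\kappa$. At $\delta=0.1$ and $x=0.225$, inequality (10) gives $\theta\le0.1600/0.6256<0.256$.

In every feasible pair, one of $u,v$ is at distance at least $1/2-x$ from its reference value. As $x\to1/2$, it follows that
$$\Gamma(x)\ge(1-o(1))\frac{(x-1/2)^2}{2\delta(1-\delta)}.$$
Since $d(x\|1/2)\sim2(x-1/2)^2$, we get $\theta\le4\delta(1-\delta)$.

Finally, take $u=2x(1-\delta)$ and $v=2x\delta$. The $\chi^2$ and Pinsker bounds give $\Gamma(x)\le(1-2x)^2/\delta\le2d(x\|1/2)/\delta$, so $\theta\ge\delta/2$.

**Part (c).** Draw independent uniform masks $\xi,\xi'$, and construct masks $U,V$ with $U+V=\xi+\xi'$. Where $\xi_k=\xi'_k$, there is no choice. Elsewhere, independently set $U_k=1$ with probability $2p_k-1/2\in[0,1]$. Then $U\sim P_p$ and $V\sim P_{\mathbf 1-p}$.

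Fix a sample. Partition its error event (1) into at most $J$ sets $E_j\subseteq\{\langle a^j,\cdot\rangle\le0\}$, with uniform measures $\pi_j$. If $\xi$ and $\xi'$ lie in the same $E_j$, then $\langle a^j,U+V\rangle\le0$, so $U$ or $V$ causes an error. Therefore
$$\frac1J\Big(\sum_j\pi_j\Big)^2\le\sum_j\pi_j^2\le\Pr(U\text{ errs})+\Pr(V\text{ errs}).$$
Average over samples and apply Jensen's inequality. $\square$

### D.2 Proof of Corollary 2

By Theorem 1, certification means that $\mathbf 1-p=t_1p+t_2q$ with $t_1,t_2\ge0$ and $t_1+t_2\ge1$. Since $p$ is nonconstant, $t_2>0$. Dividing coordinate $g$ by $t_2(1-p_g)$ gives (3), with $c_0=1/t_2$ and $c_1=t_1/t_2$.

Conversely, (3) and $\rho_g>0$ force $c_0>0$, so these steps can be reversed. The last claim follows from the convexity of $\mathcal C$. $\square$

### D.3 Proof of Proposition 1

**Part (a).** Under sum pooling, margins are affine functions of $\xi$. Both lemmas allow a constant term, and convex combinations preserve it. Sections B.1 and B.2 therefore apply with $T=1$.

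For the lower bound, define $v$ and $s$ as in Section B.3, using the convex hull. Take a constant label and the margin $\langle v,\xi\rangle-s+\Delta/2$. By Hoeffding's inequality, each tested error is at most $e^{-\Delta^2/2}$, and the deployment error is at least $1-e^{-\Delta^2/2}$.

**Part (b).** Take two equal groups, with tags $s_k=+1$ and $s_k=-1$. Let every receiver observe $Y\in\{\pm1\}$ and send $(s_k\mathbf 1_{Y=1},\,s_k\mathbf 1_{Y=-1},\,Y)$. On the pooled vector $z$, use the score
$$|z_1|-|z_2|-(\tfrac12-\delta)z_3,$$
which one hidden ReLU layer computes.

The margin is $|\bar s|-(\frac12-\delta)$, where $\bar s$ is the mean tag of the available receivers. As $K\to\infty$, $|\bar s|$ converges in probability to $1-2\delta$ under either test and to $0$ under Balanced Loss. The errors therefore tend to $0$ and $1$, respectively. $\square$
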